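\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\bd}{\mathbf d}
\newcommand{\bG}{\mathbf G}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bTheta}{\boldsymbol\Theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\OP}{O_{\P}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
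\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal local Whittle estimation\\ with quasi-analytic wavelets of fixed order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At low frequencies, a multivariate long-memory time series is described by its memory parameters and by a complex long-run covariance matrix, which carries correlations and phases. Achard and Gannaz estimate these quantities, for possibly non-stationary series, with quasi-analytic wavelets. Their theory requires the order $L$ of the analytic approximation to diverge with the sample size $N$, and it does not cover the orthonormal filters used in applications. We prove that any fixed $L\geq1$ is enough, for both families of filters, once the imaginary part of the estimator is rescaled by a computable factor. Memory parameters, correlations and phases are then estimated at the rate $N^{-\beta/(1+2\beta)}$, without logarithmic loss, where $\beta$ is the regularity of the short-range part. We also obtain their joint limit distribution. For two components with long-run correlation $\rho$, a data-driven choice of scale estimates the phase at the rate $(N\rho^2)^{-\beta/(1+2\beta)}$. Local minimax lower bounds show that these rates are optimal, and that a factor $\log N$ is unavoidable for the long-run covariance itself.
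\end{abstract}

\section{Introduction}

Signals recorded by several sensors often combine long memory in each channel with an asymmetric coupling between channels. Brain imaging provides many examples \citep{AG16}. In the frequency domain, the asymmetry appears as a phase in the cross-spectrum at the origin \citep{Rob08,KP15}. We study its estimation in the model of \citet{AG23}.

Let $\bX=\{\bX(t),\,t\in\Z\}$ be an $\R^p$-valued process, observed at $t=1,\dots,N$. Let $\mathbb L$ be the lag operator and $M\geq2$ an integer. We make the following assumptions.
\begin{enumerate}[label=(M-\arabic*)]
\item\label{M1} The process $(1-\mathbb L)^M\bX$ is centered and covariance stationary. Its spectral density is $\abs{1-\rme^{-\rmi\lambda}}^{2M}\boldsymbol f(\lambda)$, where $\boldsymbol f(-\lambda)=\overline{\boldsymbol f(\lambda)}$ and
\[
f_{\ell,m}(\lambda)=\Theta_{\ell,m}\,\lambda^{-d_\ell-d_m}f^S_{\ell,m}(\lambda),\qquad 0<\lambda\leq\pi .
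\]
\item\label{M2} For some $\beta,C_f>0$, we have $\abs{f^S_{\ell,m}(\lambda)-1}\leq C_f\lambda^\beta$ for all $\ell,m$ and $0<\lambda\leq\pi$.
\end{enumerate}
Here $\boldsymbol f$ is the generalized spectral density and $\bd=(d_1,\dots,d_p)$ is the vector of memory parameters. The long-run covariance $\bTheta$ is Hermitian and non-negative, with a positive diagonal. Non-stationary processes and polynomial trends of degree less than $M$ are allowed. The long-run correlations $\rho_{\ell,m}\in[0,1]$ and the phases $\phi_{\ell,m}$ are defined by
\[
R_{\ell,m}=\frac{\Theta_{\ell,m}}{\sqrt{\Theta_{\ell,\ell}\Theta_{m,m}}}=\rho_{\ell,m}\,\rme^{\rmi\phi_{\ell,m}} .
\]
Distances between phases are taken modulo $2\pi$. Throughout, $\gamma=\beta/(1+2\beta)$.

For one series, local Whittle estimation was analyzed by \citet{Rob95} in the Fourier domain, and by \citet{MRT08} and \citet{RT09} in the wavelet domain. The minimax rate for the memory parameter is $N^{-\gamma}$ \citep{GRS97}.

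For several series with a general phase, Fourier-based estimators were studied by \citet{Rob08}, \citet{DP19} and \citet{BKP20}, and in high dimension by \citet{BDP23}. These works treat stationary series under differentiability conditions, and use one bandwidth for all the entries of $\bTheta$. Real wavelets handle non-stationary series when the phase is a known function of $\bd$ \citep{AG16,Gan23}.

\citet{AG23} combine a general phase with non-stationarity. They use the common-factor wavelets of \citet{Sel02}, which approach analytic wavelets as an integer parameter $L$ grows. If $j_0$ is the finest scale used, their Theorem~7 gives
\begin{equation}\label{eq:AG}
\hat\bd-\bd=\OP\bigl(r_N+L2^{-2j_0}+\log(N)L^{-M-1}\bigr),\qquad r_N=2^{-j_0\beta}+(2^{j_0}/N)^{1/2},
\end{equation}
and the same bound multiplied by $\log N$ for $\bTheta$. Their Theorem~8 deals with asymptotic normality. Three questions remain. First, \eqref{eq:AG} yields the rate $N^{-\gamma}$ only if $L$ grows like a power of $N$, although the authors report numerical instability from $L=8$ on. Second, the proofs do not cover the perfect-reconstruction filters with which they analyze their data. Third, we know of no lower bound for $\bTheta$, the correlations or the phases.

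The aim of this paper is to settle these questions. We fix the filter and take its energy at negative frequencies into account exactly. This is possible because one signed integral of the wavelet never vanishes, which we prove for every $M\geq2$ and $L\geq1$ and for both families (Theorem~\ref{thm:pos}). The terms in $L$ then disappear from \eqref{eq:AG}, and correlations and phases converge as fast as $\hat\bd$ (Theorems~\ref{thm:rate} and~\ref{thm:clt}). We also determine the optimal rates as functions of the strength $\rho=\rho_{\ell,m}$ of the coupling (Theorems~\ref{thm:weak} and~\ref{thm:lower}). For $\ell\neq m$ and $N\rho^2\geq1$, they are
\[
\begin{array}{c|c|c|c|c}
d_\ell&\Theta_{\ell,\ell}&\phi_{\ell,m}&\rho_{\ell,m}&\Theta_{\ell,m}\\\hline
N^{-\gamma}&N^{-\gamma}\log N&(N\rho^2)^{-\gamma}&\rho\,(N\rho^2)^{-\gamma}&\rho\,(N\rho^2)^{-\gamma}+\rho\,N^{-\gamma}\log N
\end{array}
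\]
and they are attained with a fixed filter, without knowledge of $\rho$. In particular, the phase can be estimated consistently if and only if $N\rho^2\to\infty$. The bound of \citet{AG23} ensures this only when $\rho\gg N^{-\gamma}\log N$.

Section~\ref{sec:filters} presents the filters, and Section~\ref{sec:cov} the covariance of the wavelet coefficients. The estimators and the main results are in Section~\ref{sec:est}. All proofs are in the Appendix.

\section{Wavelet transform of the process}\label{sec:filters}

\subsection{Common-factor filters}

We write $\hat\psi(\lambda)=\int\psi(t)\rme^{-\rmi\lambda t}\rmd t$. For $L\geq1$, Thiran's filter is the trigonometric polynomial
\[
\hat d_L(\lambda)=\rme^{\rmi\lambda(1/4-L/2)}\bigl[\cos^{2L+1}(\lambda/4)+\rmi(-1)^{L+1}\sin^{2L+1}(\lambda/4)\bigr],
\]
which has real coefficients. Let $q(\lambda)$ be a real polynomial in $\rme^{-\rmi\lambda}$ with $q(0)=1$, and put
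\[
m_h(\lambda)=\Bigl(\frac{1+\rme^{-\rmi\lambda}}2\Bigr)^Mq(\lambda)\,\hat d_L(\lambda),\qquad
m_g(\lambda)=\Bigl(\frac{1+\rme^{-\rmi\lambda}}2\Bigr)^Mq(\lambda)\,\overline{\hat d_L(\lambda)}\,\rme^{-\rmi L\lambda}.
\]
The real, compactly supported functions $\varphi_h$ and $\psi_h$ are given by
\[
\hat\varphi_h(\lambda)=\prod_{j\geq1}m_h(2^{-j}\lambda),\qquad
\hat\psi_h(2\lambda)=\rme^{-\rmi\lambda}\,\overline{m_h(\lambda+\pi)}\,\hat\varphi_h(\lambda),
\]
and $\varphi_g,\psi_g$ are obtained from $m_g$ in the same way. The complex wavelet is $\psi=\psi_h+\rmi\psi_g$.

\begin{definition}
The wavelet $\psi$ is called CFW-C$(M,L)$ if $q=1$. It is called CFW-PR$(M,L)$ if $q$ has degree at most $M+L-1$ and $\abs{m_h(\lambda)}^2+\abs{m_h(\lambda+\pi)}^2=1$.
\end{definition}

The names are those of \citet{AG23}, except that we reserve CFW-PR for the shortest perfect-reconstruction design, which is the one computed in practice. It is well defined by Lemma~\ref{lem:race}. We use one result of \citet[Theorem~2]{ACGR}: for every $q$,
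\begin{equation}\label{eq:eta}
\hat\psi_g=\rmi\,\rme^{\rmi\eta}\,\hat\psi_h,\qquad
(-1)^L\eta(2x)=-a(x+\pi)+\sum_{j\geq1}a(2^{-j}x),
\end{equation}
where $a(x)=2\arctan\bigl(\tan^{2L+1}(x/4)\bigr)$.

\subsection{Assumptions on the wavelets}

The statistical results hold for any pair of complex functions $(\varphi,\psi)$, independent of $N$, with the following properties. They are Sobolev versions of the conditions of \citet{MRT08}.
\begin{enumerate}[label=(W\arabic*)]
\item\label{W1} $\varphi$ and $\psi\neq0$ are square integrable with compact support, and $\psi\in H^s(\R)$ for some $s\geq0$.
\item\label{W2} $\hat\psi$ vanishes to order $M$ at $0$, and $\hat\varphi$ vanishes to order $M$ at each point of $2\pi\Z\setminus\{0\}$.
\item\label{W3} $\hat\varphi(0)=1$, $\abs{\hat\varphi(\lambda)}^2=1+O(\abs\lambda^\beta)$ as $\lambda\to0$, and $\beta\leq M$.
\end{enumerate}
The memory parameters will range over the interval $\mathcal D=\bigl(\max\{-1/2,\ \beta/2-s\},\ M\bigr)$.

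\begin{proposition}\label{prop:reg}
Let $M\geq2$, $L\geq1$ and $\beta\leq2$. The pair $(\varphi_h,\psi)$ satisfies \ref{W1}--\ref{W3}, with any $s<M-1/2$ for CFW-C$(M,L)$ and with any $s<1$ for CFW-PR$(M,L)$. For CFW-PR$(M,L)$ with $M\geq4$, one can take $s=3/2$.
\end{proposition}

Thus, for $\beta\leq2$, every $d_\ell\in(-1/2,M)$ is admissible with CFW-C filters, and with CFW-PR filters when $M\geq4$. \citet{AG23} require in addition $\beta+1-M<2d_\ell<M$.

\emph{Remark.} The function $\varphi$ serves only to interpolate the data. \citet{AG23} use a multiple of $\varphi_h+\rmi\varphi_g$. Once normalized, it satisfies $\abs{\hat\varphi(\lambda)}^2=1+\lambda/2+O(\lambda^2)$, so it can be kept when $\beta\leq1$. For $2<\beta\leq M$, one obtains \ref{W3} by multiplying $\hat\varphi_h$ by a trigonometric polynomial that agrees with $1/\hat\varphi_h$ to order $M$ at the origin.

\section{Covariance of the wavelet coefficients}\label{sec:cov}

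For $j\geq0$ and $k\in\Z$, the vector of wavelet coefficients is
\[
\bW_{j,k}=\sum_{t\in\Z}c_j(t-2^jk)\,\bX(t),\qquad c_j(t)=2^{-j/2}\int\varphi(x-t)\,\overline{\psi(2^{-j}x)}\rmd x .
\]
Choose an integer $k_0$ such that each $c_j$ is supported in $[-2^jk_0,2^jk_0]$. The coefficients with $k_0<k\leq2^{-j}N-k_0$ can be computed from the sample. Their number is $n_j=(\lfloor2^{-j}N\rfloor-2k_0)_+$, and the scalogram $\mathbf I(j)=\sum_k\bW_{j,k}\bW_{j,k}^*$ is the sum over these $k$. Writing $2^{-j\bd}$ for the diagonal matrix with entries $2^{-jd_\ell}$, we set
\[
\bZ_{j,k}=2^{-j\bd}\,\bW_{j,k},\qquad \bS_j=n_j^{-1}\,2^{-j\bd}\,\mathbf I(j)\,2^{-j\bd}.
\]

\subsection{Approximation for a fixed filter}

Define
\[
K^R(\delta)=\int_\R\abs\lambda^{-\delta}\abs{\hat\psi(\lambda)}^2\rmd\lambda,\qquad
K^I(\delta)=\int_\R\sign(\lambda)\,\abs\lambda^{-\delta}\abs{\hat\psi(\lambda)}^2\rmd\lambda,
\]
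and the real-linear map $\mathcal K_\delta(z)=K^R(\delta)\Re z+\rmi K^I(\delta)\Im z$ on $\C$. Let $G_{\ell,m}=\mathcal K_{d_\ell+d_m}(\Theta_{\ell,m})$. If $\bTheta(x)$ stands for $\bTheta$ when $x>0$ and for $\overline\bTheta$ when $x<0$, then
\begin{equation}\label{eq:G}
\bG=\int_\R\abs x^{-\bd}\,\bTheta(x)\,\abs x^{-\bd}\,\abs{\hat\psi(x)}^2\rmd x .
\end{equation}
Hence $\bG$ is non-negative, and it is invertible whenever $\bTheta$ is.

\begin{proposition}\label{prop:cov}
Assume \ref{M1}, \ref{M2}, \ref{W1}--\ref{W3} and $\bd\in\mathcal D^p$. For all $j\geq0$,
\[
\bigl|\E[\bZ_{j,k}\bZ_{j,k}^*]_{\ell,m}-G_{\ell,m}\bigr|\leq C\,\abs{\Theta_{\ell,m}}\,2^{-j\beta},
\]
where $C$ depends only on $\varphi,\psi,M,s,\beta$ and $C_f$.
\end{proposition}

\subsection{Identification of the phase}

The lack of analyticity therefore leaves the scaling law intact and only changes its constant. The matrix $\bTheta$ can be read from $(\bd,\bG)$ under one more condition.
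\begin{enumerate}[label=(W\arabic*),start=4]
\item\label{W4} $K^I(\delta)\neq0$ whenever $\delta/2\in\mathcal D$.
\end{enumerate}
Bounds on the analytic approximation as $L\to\infty$ do not give \ref{W4} for a prescribed filter. The next theorem does.

\begin{theorem}\label{thm:pos}
Let $M\geq2$ and $L\geq1$, and let $\psi$ be CFW-C$(M,L)$ or CFW-PR$(M,L)$. Then
\[
0<K^I(\delta)<K^R(\delta)<\infty\qquad\text{for all }-1\leq\delta\leq2M .
\]
In particular, \ref{W4} holds.
\end{theorem}

The proof is in Appendix~\ref{app:filters}.

\emph{Remark.} Real wavelets can also be used. If $\psi_0\in H^{s+1}$ is real, then $\psi=\psi_0-\rmi\psi_0'$ satisfies $K^I(\delta)=4\int_0^\infty\lambda^{1-\delta}\abs{\hat\psi_0}^2>0$. This is related to the use of lagged covariances by \citet{AC11} for the multivariate fractional Brownian motion.

\section{Estimation}\label{sec:est}

In Theorems~\ref{thm:rate}--\ref{thm:weak} we assume \ref{M1}, \ref{M2}, \ref{W1}--\ref{W4}, that $\bd\in\mathcal D^p$, and that $\bG$ is invertible. By Proposition~\ref{prop:reg} and Theorem~\ref{thm:pos}, this covers CFW-C$(M,L)$ and CFW-PR$(M,L)$ for every fixed $M\geq2$ and $L\geq1$.

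\subsection{Estimation procedure}

Let $j_0<j_1$ with $n_{j_1}\geq1$. Put $n=\sum_{j=j_0}^{j_1}n_j$ and $\bar\jmath=n^{-1}\sum_{j=j_0}^{j_1}jn_j$. We keep the local Whittle criterion of \citet{AG23}: $\hat\bd$ minimizes, over $\bd'\in\R^p$,
\[
\mathcal L(\bd')=\log\det\hat\bG(\bd')+2\log(2)\,\bar\jmath\sum_{\ell=1}^pd'_\ell,\qquad
\hat\bG(\bd')=\frac1n\sum_{j=j_0}^{j_1}2^{-j\bd'}\,\mathbf I(j)\,2^{-j\bd'} .
\]
Only the last step changes. With $\hat\bG=\hat\bG(\hat\bd)$, we define
\begin{equation}\label{eq:est}
\hat\Theta_{\ell,m}=\frac{\Re\hat G_{\ell,m}}{K^R(\hat d_\ell+\hat d_m)}+\rmi\,\frac{\Im\hat G_{\ell,m}}{K^I(\hat d_\ell+\hat d_m)},\qquad
\hat R_{\ell,m}=\frac{\hat\Theta_{\ell,m}}{(\hat\Theta_{\ell,\ell}\hat\Theta_{m,m})^{1/2}}=\hat\rho_{\ell,m}\,\rme^{\rmi\hat\phi_{\ell,m}} .
\end{equation}
The proofs show that these quantities are well defined with probability tending to one. They take arbitrary values otherwise.

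\subsection{Rates of convergence}

We use the same variance condition as \citet{AG23}.

\medskip\noindent\textbf{Condition (C).} $\E\norm{\bS_j-\E\bS_j}^2\leq C_0/n_j$ for all $N$ and all $j\geq0$ with $n_j\geq1$.

\begin{theorem}\label{thm:rate}
Assume Condition (C), $j_0\to\infty$ and $N2^{-j_0}\to\infty$. Then, for all $\ell,m$,
\[
\hat\bd-\bd=\OP(r_N),\qquad\hat R_{\ell,m}-R_{\ell,m}=\OP(r_N).
\]
If moreover $j_0r_N\to0$, then $\hat\bTheta-\bTheta=\OP(j_0r_N)$. For $2^{j_0}\asymp N^{1/(1+2\beta)}$, these three rates are $N^{-\gamma}$, $N^{-\gamma}$ and $N^{-\gamma}\log N$.

The bounds are uniform in the following sense. The law of $\bX$ may depend on $N$, provided that $C_f$ and $C_0$ are fixed and that $(\bd,\bTheta)$ stays in a compact set on which $\bd\in\mathcal D^p$ and $\bG$ is invertible.
\end{theorem}

For a fixed $\Theta_{\ell,m}\neq0$, the phase is thus estimated at the rate $r_N$. Condition \ref{W4} is not needed for the statement on $\hat\bd$.

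\emph{Remark.} \citet{AG23} divide both parts of $\hat G_{\ell,m}$ by $4\int_0^\infty\lambda^{-\delta}\abs{\hat\psi_h}^2$, which equals $K^R(\delta)$ by \eqref{eq:pm} below. For fixed $L$, that estimator converges to $\Re\Theta_{\ell,m}+\rmi(K^I/K^R)(d_\ell+d_m)\Im\Theta_{\ell,m}$. By Theorem~\ref{thm:pos}, it is inconsistent as soon as $\Im\Theta_{\ell,m}\neq0$. The correction in \eqref{eq:est} is therefore necessary.

\subsection{Asymptotic normality}

We now suppose that the process is linear.
\begin{enumerate}[label=(M-\arabic*),start=3]
\item\label{M3} $(1-\mathbb L)^M\bX(t)=\sum_{u\in\Z}\mathbf A(t-u)\eps(u)$, with real $p\times p$ matrices such that $\sum_u\norm{\mathbf A(u)}^2<\infty$. Given its past, $\eps(u)$ has mean zero, identity covariance, and a fourth moment bounded by a constant.
\end{enumerate}
The proofs are unchanged if $t-u$ is replaced by $t+u$. The convergence condition on the transfer function imposed by \citet{AG23} is not needed. Assumption \ref{M3} includes the Gaussian case, and it implies Condition (C) by Proposition~\ref{prop:scal}.

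\begin{theorem}\label{thm:clt}
Assume \ref{M3}, $j_1-j_0\to\Delta\in\{1,2,\dots,\infty\}$, $N2^{-j_0}\to\infty$ and $N2^{-j_0(1+2\beta)}\to0$.
\begin{itemize}
\item The pair $\sqrt n\,\bigl(\hat\bd-\bd,\ (\hat R_{\ell,m}-R_{\ell,m})_{\ell,m}\bigr)$ converges in distribution to the centered Gaussian pair $(\mathbf D,\mathcal R)$ defined in \eqref{eq:D} and \eqref{eq:R}. Each $D_\ell$ has a positive variance.
\item If moreover $j_0^2/n\to0$, then, jointly with the above,
\[
\frac{\sqrt n}{j_0\log2}\,\bigl(\hat\Theta_{\ell,m}-\Theta_{\ell,m},\ \hat G_{\ell,m}-G_{\ell,m}\bigr)\ \xrightarrow{\ d\ }\ -(D_\ell+D_m)\,\bigl(\Theta_{\ell,m},\ G_{\ell,m}\bigr).
\]
\end{itemize}
\end{theorem}

When $\Theta_{\ell,m}\neq0$, the delta method gives the limit $\Im(\mathcal R_{\ell,m}/R_{\ell,m})$ for $\sqrt n(\hat\phi_{\ell,m}-\phi_{\ell,m})$, and the limit $\rho_{\ell,m}\Re(\mathcal R_{\ell,m}/R_{\ell,m})$ for $\sqrt n(\hat\rho_{\ell,m}-\rho_{\ell,m})$.

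\emph{Remark.} Theorem~8 of \citet{AG23} states a limit for $\hat\bG$ with the normalization $\sqrt n$, as $L\to\infty$. This has no counterpart for a fixed filter, since $\sqrt n(\hat G_{\ell,\ell}-G_{\ell,\ell})$ is not tight. A logarithmic normalization also occurs in the Fourier domain \citep{BKP20}.

\subsection{Weakly coupled components and optimality}

The bias in Proposition~\ref{prop:cov} is proportional to $\abs{\Theta_{\ell,m}}$, because the short-range part in \ref{M1} is multiplicative. The stochastic error is not. A weakly coupled pair should therefore be examined at finer scales than those used for $\bd$.

Take $j_0=\lfloor\log_2(N)/(1+2\beta)\rfloor$ and fix $\ell\neq m$. With $\hat\delta=\hat d_\ell+\hat d_m$, define for $0\leq j\leq j_0$
\[
\hat R^{(j)}=\frac{\mathcal K_{\hat\delta}^{-1}\bigl(2^{-j\hat\delta}I_{\ell,m}(j)/n_j\bigr)}{(\hat\Theta_{\ell,\ell}\hat\Theta_{m,m})^{1/2}},\qquad\tau_j=2^{j(\beta+1/2)}N^{-1/2}.
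\]
Let $\hat\jmath$ be the largest $j\leq j_0$ such that $\abs{\hat R^{(j)}}\geq\tau_j$, and $\hat\jmath=0$ if there is none. As in the method of \citet{Lep90}, this rule weighs an empirical indicator of the bias against the stochastic error. Set
\[
\check R_{\ell,m}=\hat R^{(\hat\jmath)},\qquad\check\phi_{\ell,m}=\arg\check R_{\ell,m},\qquad\check\Theta_{\ell,m}=\check R_{\ell,m}\,(\hat\Theta_{\ell,\ell}\hat\Theta_{m,m})^{1/2},
\]
and write $e_N(\rho)=\min\{1,(N\rho^2)^{-\gamma}\}$.

\begin{theorem}\label{thm:weak}
Assume Condition (C), and let the law of $\bX$ depend on $N$ as in Theorem~\ref{thm:rate}. Then, with $\rho=\rho_{\ell,m}$,
\begin{align*}
\check R_{\ell,m}-R_{\ell,m}&=\OP\bigl(N^{-1/2}+\rho\,e_N(\rho)\bigr),\\
\check\phi_{\ell,m}-\phi_{\ell,m}&=\OP\bigl(e_N(\rho)\bigr)\qquad\text{if }\rho>0,\\
\check\Theta_{\ell,m}-\Theta_{\ell,m}&=\OP\bigl(N^{-1/2}+\rho\,e_N(\rho)+\rho\,N^{-\gamma}\log N\bigr).
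\end{align*}
\end{theorem}

The term $N^{-1/2}$ is at most $\rho\,e_N(\rho)$ when $N\rho^2\geq1$. Our last result shows that the rates are then optimal near every non-singular parameter value, stationary or not.

\begin{theorem}\label{thm:lower}
Fix $p\geq2$, $\beta,C_f,\epsilon>0$, $A\geq1$ and $\bd^0\in(-1/2,M)^p$. Let $\bTheta^0$ be Hermitian, with eigenvalues in $[1/A,A]$ and long-run correlation $\rho=\rho^0_{1,2}>0$. Let $\mathcal N$ be the set of Gaussian laws satisfying \ref{M1} and \ref{M2} with
\[
\abs{d_\ell-d^0_\ell}\leq\epsilon,\qquad\abs{\Theta_{\ell,m}-\Theta^0_{\ell,m}}\leq\epsilon\,\abs{\Theta^0_{\ell,m}}\qquad\text{for all }\ell,m.
\]
There exist $c_0>0$ and $N_0$, independent of $\bTheta^0$, such that for $N\geq N_0$
\[
\inf_{\hat\vartheta}\ \sup_{\P\in\mathcal N}\ \P\bigl(\abs{\hat\vartheta-\vartheta}\geq c_0v_N\bigr)\geq1/4 .
\]
The infimum is over all estimators based on $\bX(1),\dots,\bX(N)$, and $(\vartheta,v_N)$ is any of the pairs
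\begin{gather*}
(d_1,\ N^{-\gamma}),\qquad(\Theta_{1,1},\ N^{-\gamma}\log N),\qquad(\phi_{1,2},\ e_N(\rho)),\qquad(\rho_{1,2},\ \rho\,e_N(\rho)),\\
(\Theta_{1,2},\ \rho\,e_N(\rho)+\rho\,N^{-\gamma}\log N).
\end{gather*}
\end{theorem}

The rate for $d_1$ is that of \citet{GRS97}, and one of our two perturbations is of the type they introduced. The logarithm for $\Theta_{1,1}$ parallels the one found by \citet{HW84} for the scale of a regularly varying tail.

\section{Conclusion}

The estimation of a general phase does not require the wavelet to approach analyticity. It is enough that positive and negative frequencies receive different total weights, and this holds for both common-factor families at every order $L$. With a fixed filter, one attains the minimax rates for the memory parameters, the long-run covariance, the correlations and the phases, down to correlations of order $N^{-1/2}$. As in \citet{AG23}, the choice of $j_0$ uses $\beta$. Adaptation to $\beta$ and the finite-sample behavior of $\hat\jmath$ are not studied here.

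\appendix

\section{Properties of the common-factor filters}\label{app:filters}

In the appendices, $c$ and $C$ are positive constants whose values may change. We write $x\equiv y$ for $x\in y+2\pi\Z$.

\subsection{Expression of the filters}

Put $P=\abs{m_h}^2=\abs{m_g}^2$ and $\Phi(x)=\prod_{j\geq1}P(2^{-j}x)$. Then
\begin{equation}\label{eq:psih}
\abs{\hat\varphi_h}^2=\Phi,\qquad\abs{\hat\psi_h(2x)}^2=\abs{\hat\psi_g(2x)}^2=P(x+\pi)\,\Phi(x).
\end{equation}
With $z=\cos^2(\lambda/2)$, we have
\[
\abs{\hat d_L(\lambda)}^2=\cos^{4L+2}(\lambda/4)+\sin^{4L+2}(\lambda/4)=4^{-L}\sum_{k=0}^L\binom{2L+1}{2k}z^k .
\]
So $\abs{\hat d_L}\leq1$ is a decreasing function of the distance to $2\pi\Z$. The polynomial on the right has the $L$ negative zeros $-\tan^2\frac{(2k+1)\pi}{4L+2}$, $0\leq k<L$. Hence
\[
P(\lambda)=\sigma(z)\,\abs{q(\lambda)}^2,\qquad\sigma(z)=\prod_{i=1}^{M+L}\frac{z+\mu_i}{1+\mu_i},
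\]
where $\mu_i=0$ for $i\leq M$ and $\mu_i>0$ for $i>M$.

We need to compare CFW-PR filters with Daubechies filters. The first assertion of the next lemma is a positivity statement of a kind that goes back to \citet{Mic96}, and it is included only for completeness. The representation in the proof extends the classical probabilistic reading of Daubechies' identity \citep{Zei93}.

\begin{lemma}\label{lem:race}
CFW-PR$(M,L)$ filters exist, and they all satisfy $P(\lambda)=\Pi(\cos^2(\lambda/2))$ for one polynomial $\Pi$, which is positive on $(0,1]$. For $1\leq k\leq M$ and $0\leq z\leq1/2$,
\[
\Pi(z)\leq\Pi_k(z)=z^k\sum_{i=0}^{k-1}\binom{k-1+i}{i}(1-z)^i .
\]
\end{lemma}

\begin{proof}
For $0<z<1$, let $E_i,E_i'$, $i\leq M+L$, be independent exponential variables under $\mathbb Q_z$, with rates $z+\mu_i$ and $1-z+\mu_i$. For $k\leq M+L$, define
\[
\Pi_k(z)=\mathbb Q_z(E_1+\dots+E_k<E_1'+\dots+E_k').
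\]
By symmetry, $\Pi_k(z)+\Pi_k(1-z)=1$. View the two sequences as the waiting times of two counting processes. When they are in their $i$-th and $i'$-th waiting times, the first or the second jumps next with respective probabilities $(z+\mu_i)/(1+\mu_i+\mu_{i'})$ and $(1-z+\mu_{i'})/(1+\mu_i+\mu_{i'})$. The denominators do not depend on $z$. Summing over the possible orders of the jumps gives
\[
\Pi_k(z)=\prod_{i\leq k}(z+\mu_i)\ \sum_{r=0}^{k-1}c_{k,r}\prod_{i\leq r}(1-z+\mu_i),\qquad c_{k,r}>0 .
\]
For $k\leq M$, this is the polynomial of the statement. For $k=M+L$, we get $\Pi:=\Pi_{M+L}=\sigma\varpi$, where $\varpi$ has degree $M+L-1$, is positive on $[0,1]$, and satisfies $\varpi(1)=1$. The Fej\'er--Riesz theorem provides $q$ with $\abs{q(\lambda)}^2=\varpi(z)$. Since $\sigma(z)$ and $\sigma(1-z)$ are coprime, $\varpi$ is the only solution of $(\sigma\varpi)(z)+(\sigma\varpi)(1-z)=1$ with degree less than $M+L$.

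The likelihood ratio of $\mathbb Q_z$ to $\mathbb Q_{1-z}$ on the first $k$ pairs is $\exp\{(1-2z)\sum_{i\leq k}(E_i-E_i')\}$. For $z<1/2$, the total variation distance between these two marginal laws is therefore $1-2\Pi_k(z)$. This distance is non-decreasing in $k$, which proves the inequality.
\end{proof}

\subsection{High frequencies and proof of Proposition~\ref{prop:reg}}

For $0<y<\pi$, let $\mathcal E(y)=\sum_{x\equiv y,\ \abs x>2\pi}\abs x\,\Phi(x)$. Let also $F(y)=\sin^4(y/2)$.

\begin{lemma}\label{lem:tail}
For CFW-C$(M,L)$, $\mathcal E(y)\leq\frac\pi4(y/\pi)^4\,\Phi(y)$. For CFW-PR$(M,L)$, $\mathcal E(y)\leq\frac\pi2F(y)$. In both cases, $\int\abs x^{2s}\Phi(x)\rmd x<\infty$ for the values $s\geq0$ listed in Proposition~\ref{prop:reg}.
\end{lemma}

\begin{proof}
\emph{CFW-C filters.} Here $\Phi(x)=\bigl(\frac{\sin(x/2)}{x/2}\bigr)^{2M}\prod_{j\geq1}\abs{\hat d_L(2^{-j}x)}^2$, which gives the integrability. If $x\equiv y$, the distance from $2^{-j}x$ to $2\pi\Z$ is at least $2^{-j}y$. Hence $\Phi(x)\leq(y/x)^4\Phi(y)$. Each interval $(k\pi,(k+1)\pi)$ contains exactly one value of $\abs x$, and $\sum_{k\geq2}k^{-3}<1/4$. The bound on $\mathcal E$ follows.

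\emph{CFW-PR filters.} As in \citet{Eir92}, we use the positive operator
\[
\mathcal Tg(y)=P(y/2)\,g(y/2)+P(\pi-y/2)\,g(\pi-y/2),
\]
acting on even $2\pi$-periodic functions. For $0<y<\pi$ and $g\geq0$, iteration and $P\leq1$ give
\begin{equation}\label{eq:iter}
\mathcal T^rg(y)=\sum_{x\equiv y,\ \abs x<2^r\pi}g(2^{-r}x)\prod_{j=1}^rP(2^{-j}x)\ \geq\sum_{x\equiv y,\ \abs x<2^r\pi}g(2^{-r}x)\,\Phi(x).
\end{equation}
Let $0\leq y\leq\pi$, $z=\sin^2(y/4)\leq1/2$ and $v=\sin^2(y/2)=4z(1-z)$. Then $P(\pi-y/2)=\Pi(z)=1-P(y/2)$. If $g(\lambda)=g_0(\sin^2(\lambda/2))$ with $g_0$ increasing, Lemma~\ref{lem:race} yields, for $k\leq M$,
\begin{equation}\label{eq:comp}
\mathcal Tg(y)\leq\Pi_k(1-z)\,g_0(z)+\Pi_k(z)\,g_0(1-z).
\end{equation}
With $\Pi_2(z)=z^2(3-2z)$, this gives $\mathcal TF(y)\leq4z^2(1-z)^2=F(y)/4$.

Let $g_1(\lambda)=\abs\lambda$ for $\pi/2<\abs\lambda\leq\pi$, and $g_1(\lambda)=0$ for $\abs\lambda\leq\pi/2$. Since $z\leq y/(2\pi)$ and $3-2z\leq4(1-z)$,
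\[
\mathcal Tg_1(y)\leq(\pi-y/2)\,z^2(3-2z)\leq4\pi z^2(1-z)^2=\tfrac\pi4F(y).
\]
By \eqref{eq:iter}, for $r\geq1$,
\[
\sum_{x\equiv y,\ 2^{r-1}\pi<\abs x<2^r\pi}\abs x\,\Phi(x)\leq2^r\,\mathcal T^rg_1(y)\leq\pi2^{-r}F(y).
\]
Summing over $r\geq2$ bounds $\mathcal E$. Integrating in $y$ gives the integrability for $s<1$.

If $M\geq4$, apply \eqref{eq:comp} with $k=4$ and $g_0(z)=z^4(5-2z)$. The right-hand side equals $(v/4)^4(110-41v-5v^2)$, which is at most $\frac{23}{256}\,g_0(v)$. By \eqref{eq:iter}, the integral of $\Phi$ over $2^{r-1}\pi<\abs x<2^r\pi$ is $O((23/256)^r)$. As $23/256<1/8$, the value $s=3/2$ is admissible.
\end{proof}

Lemma~\ref{lem:tail} and \eqref{eq:psih} give \ref{W1}. The zero of order $M$ of $m_h$ and $m_g$ at $\pi$ gives \ref{W2}. Finally, $\Phi$ is smooth and even, which gives \ref{W3}. This proves Proposition~\ref{prop:reg}.

\subsection{Low frequencies}

Put $\chi(x)=-\cos\eta(2x)$. Since $\psi_h$ and $\psi_g$ are real, \eqref{eq:eta} implies
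\begin{equation}\label{eq:pm}
\abs{\hat\psi(\pm2x)}^2=2\bigl(1\pm\chi(x)\bigr)\abs{\hat\psi_h(2x)}^2,\qquad x>0 .
\end{equation}

\begin{lemma}\label{lem:angle}
Let $0<u<1$ and $b(u)=\frac23u^2(3-2u)$. Then $v\,\chi(\pi v)\geq b(u)$ for $v=u$ and for $v=2-u$. Moreover, $b(u)\geq\frac23F(\pi u)$.
\end{lemma}

\begin{proof}
The function $a$ is odd, and $a(x+\pi)=a(x-\pi)\pm\pi$. Hence, for $0<v<2$,
\[
\chi(\pi v)=\cos\theta(v),\qquad\theta(v)=a\bigl(\pi(1-v)\bigr)+\sum_{j\geq1}a(2^{-j}\pi v).
\]
The function $t^{-1/2}\arctan t$ increases on $(0,1]$, so $\arctan t^{2L+1}\leq\arctan t^3\leq t\arctan t$ there. Taking $t=\tan(\pi w/4)\leq w$, we obtain
\begin{equation}\label{eq:a}
0\leq a(\pi w)\leq\tfrac\pi2w^2,\qquad0\leq w\leq1 .
\end{equation}
We also use $1-w\leq\cos(\pi w/2)\leq1-w^2$ on $[0,1]$.

\emph{Case $v=u$.} By \eqref{eq:a}, $0\leq\theta(u)\leq\frac\pi2\{(1-u)^2+u^2/3\}\leq\frac\pi2$. Thus $u\cos\theta(u)\geq u(2u-4u^2/3)=b(u)$.

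\emph{Case $v=2-u$, $u\geq1/2$.} For $1<v<2$ we have $\theta(v)\geq a(\pi v/2)-a(\pi(v-1))\geq0$, and $\theta(v)\leq\frac\pi2v^2/3$ by \eqref{eq:a}. As $v\leq3/2$,
\[
v\cos\theta(v)\geq v-v^3/3=b(u)+(1-u)^2(5u-2)/3\geq b(u).
\]

\emph{Case $v=2-u$, $u<1/2$.} Let $t_1=\tan(\pi v/8)$ and $t_2=\tan(\pi(v-1)/4)$. Then
\[
-\log t_2=\int_0^{\pi u/2}\frac{\rmd x}{\cos x}\leq\frac{\pi u}{\sqrt2}\leq3\int_0^{\pi u/4}\frac{\rmd x}{\cos x}=-3\log t_1 .
\]
With $t=t_1^{2L+1}$, it follows that
\[
a(\pi v/2)-a(\pi(v-1))\leq2(\arctan t-\arctan t^3)\leq2(t-t^3)\leq\frac4{3\sqrt3}<\frac\pi4 .
\]
By \eqref{eq:a}, the terms with $j\geq2$ add at most $\pi/6$. So $0\leq\theta(v)\leq5\pi/12$ and $\cos\theta(v)>1/4$. Therefore $v\cos\theta(v)>3/8>b(1/2)\geq b(u)$.

For the last claim, put $w=1-u$. Then
\[
F(\pi u)\leq(1-w^2)^3=u^2(1+2w-2w^3-w^4)\leq u^2(3-2u).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}

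By Proposition~\ref{prop:reg}, $K^R(\delta)$ is finite. As $\hat\psi$ is a non-zero entire function, it does not vanish identically on $(-\infty,0)$, so $K^I(\delta)<K^R(\delta)$. By \eqref{eq:psih} and \eqref{eq:pm},
\[
K^I(\delta)=2^{3-\delta}\int_0^\infty x^{-\delta-1}\,x\chi(x)\,P(x+\pi)\,\Phi(x)\rmd x .
\]
The factor $x^{-\delta-1}$ is non-increasing. We have $\chi\geq0$ on $(0,2\pi)$ by Lemma~\ref{lem:angle}, and $\chi\geq-1$ elsewhere. The function $P(\cdot+\pi)$ is even and $2\pi$-periodic. Folding the integral onto $(0,\pi)$, we get
\[
K^I(\delta)\geq\frac{2^{3-\delta}}{(2\pi)^{\delta+1}}\int_0^\pi P(y+\pi)\Bigl\{\pi\,b(y/\pi)\bigl(\Phi(y)+\Phi(2\pi-y)\bigr)-\mathcal E(y)\Bigr\}\rmd y .
\]
Both $P(y+\pi)$ and $\Phi(y)$ are positive on $(0,\pi)$. It remains to show that the term in braces is positive almost everywhere.

For CFW-C filters, this follows from Lemma~\ref{lem:tail} and $b(u)\geq\frac23u^2>\frac14u^4$.

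For CFW-PR filters, $m_h$ is a conjugate mirror filter with no zero on $[-\pi/2,\pi/2]$. The integer translates of $\varphi_h$ are then orthonormal \citep[Theorem~7.2]{Mal99}, that is, $\sum_{x\equiv y}\Phi(x)=1$ almost everywhere. Hence $\Phi(y)+\Phi(2\pi-y)\geq1-\mathcal E(y)/(2\pi)\geq1-F(y)/4$. By Lemmas~\ref{lem:tail} and~\ref{lem:angle}, the term in braces is at least
\[
\tfrac{2\pi}3F(y)\bigl(1-F(y)/4\bigr)-\tfrac\pi2F(y)=\tfrac\pi6F(y)\bigl(1-F(y)\bigr)>0 .
\]
This proves Theorem~\ref{thm:pos}.

\section{Behavior of the scalogram}

\subsection{Transfer functions}

We follow the approach of \citet{MRT07}, with Sobolev bounds in place of pointwise ones. Write $[g](y)=\sum_{x\equiv y}g(x)$. Let $H_j(\lambda)=\sum_tc_j(t)\rme^{\rmi\lambda t}$. Set $h_j(x)=2^{-j/2}H_j(2^{-j}x)$ for $\abs x<2^j\pi$, and $h_j(x)=0$ otherwise. By Parseval's formula and periodization, for $\abs x<2^j\pi$,
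\[
h_j(x)=\hat\varphi(2^{-j}x)\overline{\hat\psi(x)}+e_j(x),\qquad e_j(x)=\sum_{k\neq0}\hat\varphi(2^{-j}x+2\pi k)\,\overline{\hat\psi(x+2^{j+1}\pi k)} .
\]

We use two consequences of the compact supports. First, $\hat\psi=\hat\psi*\omega$ for a Schwartz function $\omega$, so $\abs{\hat\psi}^2\leq C\abs{\hat\psi}^2*\abs\omega$. Together with $1+\abs x\leq(1+\abs{x'})(1+\abs{x-x'})$, this shows that $[(1+\abs x)^{2s}\abs{\hat\psi}^2]$ is bounded. Second, the map $\lambda\mapsto(\hat\varphi(\lambda+2\pi k))_{k\neq0}$ is smooth with values in $\ell^2$, because its entries are Fourier coefficients of the $1$-periodization of $\varphi(t)\rme^{-\rmi\lambda t}$. By \ref{W2}, its norm is at most $C\abs\lambda^M$ on $[-\pi,\pi]$.

Let $b_j(x)^2=\sum_{k\neq0}\abs{\hat\psi(x+2^{j+1}\pi k)}^2$, and set $b_j=e_j=0$ for $\abs x\geq2^j\pi$. The two facts give
\begin{equation}\label{eq:ej}
\abs{e_j(x)}\leq C\abs{2^{-j}x}^M\,b_j(x),\qquad[b_j^2]\leq C2^{-2js}.
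\end{equation}
Consequently, uniformly in $j\geq0$ and $-2s\leq\delta\leq2M$,
\begin{equation}\label{eq:per}
\bigl[\abs x^{-\delta}\abs{\hat\psi}^2\bigr]\leq C,\qquad\bigl[\abs x^{-\delta}\abs{e_j}^2\bigr]\leq C2^{-j(\delta+2s)},\qquad\bigl[\abs x^{-\delta}\abs{h_j}^2\bigr]\leq C .
\end{equation}
With dominated convergence, we deduce that
\begin{equation}\label{eq:L2}
\abs x^{-d_\ell}h_j\longrightarrow\abs x^{-d_\ell}\,\overline{\hat\psi}\quad\text{in }L^2(\R),\qquad j\to\infty .
\end{equation}

By \eqref{eq:ej} and \ref{W2}, the trigonometric polynomial $H_j$ vanishes to order $M$ at $0$. So $\bW_{j,k}$ is a finite combination of values of $(1-\mathbb L)^M\bX$. For $u\geq0$, assumption \ref{M1} then gives
\begin{multline}\label{eq:cross}
\E\bigl[\bZ_{j+u,k'}\bZ_{j,2^uk'+k}^*\bigr]_{\ell,m}\\
=2^{u(1/2-d_\ell)}\int\Theta_{\ell,m}(x)\,\abs x^{-d_\ell-d_m}f^S_{\ell,m}(2^{-j}x)\,h_{j+u}(2^ux)\,\overline{h_j(x)}\,\rme^{-\rmi kx}\rmd x,
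\end{multline}
where $f^S(-\lambda)=\overline{f^S(\lambda)}$. The same formula holds with $\bZ^T$ in place of $\bZ^*$ and $h_j(-x)$ in place of $\overline{h_j(x)}$. By \eqref{eq:per}, the stationary sequences $(\bZ_{j,k})_k$ have spectral densities bounded uniformly in $j$.

\subsection{Proof of Proposition~\ref{prop:cov}}

Let $\delta=d_\ell+d_m\in(\beta-2s,2M)$. By \eqref{eq:G}, \eqref{eq:cross} and \ref{M2}, the error is at most $\abs{\Theta_{\ell,m}}$ times
\[
C_f2^{-j\beta}\int\abs x^{\beta-\delta}\abs{h_j}^2+\int\abs x^{-\delta}\,\bigl|\abs{h_j}^2-\abs{\hat\psi}^2\bigr| .
\]
The first integral is bounded, by \eqref{eq:per}. By \ref{W3}, on the whole line,
\[
\bigl|\abs{h_j}^2-\abs{\hat\psi}^2\bigr|\leq C\bigl(\abs{2^{-j}x}^\beta\abs{\hat\psi}^2+\abs{e_j}^2+\abs{\hat\psi}\,\abs{e_j}\bigr).
\]
The first two terms contribute $O(2^{-j\beta})$, again by \eqref{eq:per}. For the third, let $\nu=\min\{M,s+\delta\}$, so that $-M\leq\nu-\delta\leq s$ and $\nu+s\geq\beta$. By \eqref{eq:ej} and the Cauchy--Schwarz inequality,
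\[
\int\abs x^{-\delta}\abs{\hat\psi}\,\abs{e_j}\leq C2^{-j\nu}\,\bigl\|\abs x^{\nu-\delta}\hat\psi\bigr\|_{L^2}\,\norm{b_j}_{L^2}\leq C2^{-j(\nu+s)}\leq C2^{-j\beta}.
\]
This proves the proposition.

\subsection{Quadratic forms}

The next lemma is a variant of classical limit theorems for quadratic forms \citep{dJ87}. We write $\norm\cdot_2$, $\norm\cdot_4$ and $\norm\cdot_\infty$ for the Hilbert--Schmidt, Schatten-$4$ and operator norms.

\begin{lemma}\label{lem:quad}
Let $\eps$ be as in \ref{M3}. Let $Q$ be a real symmetric operator of finite rank on $\ell^2(\Z;\R^p)$, with $p\times p$ blocks $Q_{t,t'}$. Then $\var(\eps^TQ\eps)\leq C\norm Q_2^2$. If, along a sequence of such operators,
\[
\norm Q_\infty\to0,\qquad\sum_t\norm{Q_{t,t}}^2\to0,\qquad2\norm Q_2^2\to\sigma^2,
\]
then $\eps^TQ\eps-\tr Q$ converges in distribution to a centered Gaussian variable with variance $\sigma^2$.
\end{lemma}

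\begin{proof}
By truncation, we may assume that only finitely many blocks are non-zero. Let $B$ be the strictly lower block-triangular part of $Q$, and $\xi_t=(B\eps)(t)$. Then
\[
\eps^TQ\eps-\tr Q=\sum_t\bigl(\eps(t)^TQ_{t,t}\eps(t)-\tr Q_{t,t}\bigr)+2\sum_t\eps(t)^T\xi_t .
\]
Both terms are sums of martingale differences. Their variances are at most $C\sum_t\norm{Q_{t,t}}^2$ and $4\norm B_2^2$. This proves the first claim, and shows that the first term is negligible in the second claim.

For the second term we apply the martingale central limit theorem \citep[Corollary~3.1]{HH80}. The first claim, applied to $\abs{\xi_t}^2$, gives the Lyapunov condition:
\[
\sum_t\E\abs{\eps(t)^T\xi_t}^4\leq C\sum_t\Bigl(\sum_{t'}\norm{Q_{t,t'}}^2\Bigr)^2\leq C\norm Q_\infty^2\norm Q_2^2\to0 .
\]
The sum of the conditional variances is $4\eps^TB^TB\eps$. Its mean $4\norm B_2^2$ tends to $\sigma^2$, and its variance is at most $C\norm B_4^4$. We bound this by an argument of \citet{GK70}. Write $2B=Q'+\rmi Q''$, with $Q'=B+B^T$ and $Q''$ Hermitian. Expanding $\tr B^4=0$ and using H\"older's inequality gives $2\norm{Q''}_4^4\leq(\norm{Q'}_4+\norm{Q''}_4)^4$. Hence $\norm B_4^4\leq C\norm{Q'}_4^4\leq C\norm Q_\infty^2\norm Q_2^2\to0$.
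\end{proof}

\subsection{Limit distribution of the scalogram}

For $u\geq0$ and $k\in\Z$, define the matrices $C_u(k)$ by
\[
C_u(k)_{\ell,m}=2^{u(1/2-d_\ell)}\int\Theta_{\ell,m}(x)\,\abs x^{-d_\ell-d_m}\,\overline{\hat\psi(2^ux)}\,\hat\psi(x)\,\rme^{-\rmi kx}\rmd x .
\]
Define $\tilde C_u(k)$ in the same way, with the factor $\hat\psi(x)$ replaced by $\overline{\hat\psi(-x)}$. These last matrices would vanish for an analytic wavelet.

\begin{proposition}\label{prop:scal}
Assume \ref{M1}--\ref{M3}, \ref{W1}--\ref{W3} and $\bd\in\mathcal D^p$. Then Condition (C) holds. If $j\to\infty$ and $N2^{-j}\to\infty$, the matrices $\sqrt{n_{j+u}}\,(\bS_{j+u}-\E\bS_{j+u})$, $u\geq0$, converge in the sense of finite-dimensional distributions to a centered stationary Gaussian sequence $(U_u)$. For Hermitian matrices $A$ and $B$,
\begin{equation}\label{eq:U}
\cov(\tr AU_{v+u},\tr BU_v)=2^{-u/2}\sum_{k\in\Z}\tr\bigl\{A\,C_u(k)\,B\,C_u(k)^*+A\,\tilde C_u(k)\,B^T\,\tilde C_u(k)^*\bigr\}.
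\end{equation}
This covariance is $O(2^{-u/2})$, and $\var(\tr AU_0)\geq(\tr A\bG)^2/p$.
\end{proposition}

\begin{proof}
\emph{Reduction to quadratic forms.} By \ref{M3}, $\bZ_{j,k}=\sum_t\alpha_j(2^jk-t)\eps(t)$ with square summable complex matrices $\alpha_j(t)$. Stack the $n_j$ available vectors as $V_j\eps$. Their covariance matrix is $V_jV_j^*$, so the bound on the spectral densities gives $\norm{V_j}_\infty\leq C$. We have $\tr(A\bS_j)=\eps^TQ^{(j)}\eps$, with $Q^{(j)}=n_j^{-1}\Re\{V_j^*(\mathrm{Id}\otimes A)V_j\}$ and the real part taken entrywise. Thus
\begin{equation}\label{eq:Q}
\norm{Q^{(j)}}_\infty\leq C/n_j,\qquad\operatorname{rank}Q^{(j)}\leq2pn_j,\qquad\norm{Q^{(j)}}_2^2\leq C/n_j .
\end{equation}
Lemma~\ref{lem:quad} gives Condition (C). For the limit, we apply the lemma to a finite sum $Q=\sum_u\sqrt{n_{j+u}}\,Q^{(j+u)}$, with one Hermitian matrix for each $u$. By \eqref{eq:Q}, $\norm Q_\infty\to0$.

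\emph{Diagonal blocks.} Let $\omega_j=\sup_t\sum_{k\in\Z}\norm{\alpha_j(2^jk-t)}^2$. We have $\sup_t\norm{Q^{(j)}_{t,t}}\leq C\omega_j/n_j$ and $\sum_t\norm{Q^{(j)}_{t,t}}\leq C$. So it suffices to prove that $\omega_j\to0$. The transfer function of $\alpha_j$ satisfies $\hat\alpha_j\hat\alpha_j^*=2\pi\abs{H_j}^2\,2^{-j\bd}\boldsymbol f\,2^{-j\bd}$. Hence $\norm{\hat\alpha_j(2^{-j}x)}\leq C2^{j/2}\sum_\ell\abs x^{-d_\ell}\abs{h_j(x)}$ for $\abs x<2^j\pi$. Let $\nu=\min\{\beta,1/2\}$. Parseval's formula in $k$, the Cauchy--Schwarz inequality and \eqref{eq:per} give
\[
\omega_j\leq C2^{-j}\sum_\ell\int_{-\pi}^\pi\bigl[\abs x^{-d_\ell}\abs{h_j}\bigr]^2
\leq C2^{-j}\,2^{j(1-\nu)}\sum_\ell\int(1+\abs x)^\nu\abs x^{-2d_\ell}\abs{h_j}^2\leq C2^{-j\nu}.
\]

\emph{Limit variance.} The quantity $2\norm Q_2^2$ is the variance of $\eps^TQ\eps$ for Gaussian $\eps$, so it can be computed from Wick's formula. As functions of $k$, the covariances \eqref{eq:cross} are Fourier coefficients of periodized integrands. For fixed $u$, these periodizations are uniformly bounded by \eqref{eq:per}, and they converge in $L^1(-\pi,\pi)$ by \eqref{eq:L2}. They therefore converge in $L^2$. So the covariances and their unconjugated versions converge in $\ell^2(\Z)$ to $C_u$ and $\tilde C_u$, and the terms of Wick's formula converge in $\ell^1(\Z)$ to those of \eqref{eq:U}. For each lag $k$, the number of available pairs $(k',2^uk'+k)$ is at most $n_{j+u}$ and is equivalent to it. Since $(n_{j+u}/n_j)^{1/2}\to2^{-u/2}$, we obtain \eqref{eq:U}. The convergence in distribution follows from Lemma~\ref{lem:quad} and the Cram\'er--Wold device.

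\emph{The two bounds.} The bound on the spectral densities implies the Bessel inequality $\sum_k\abs{\E[\zeta\bZ_{j,k}]}^2\leq C\,\E\abs\zeta^2$ for every complex variable $\zeta$. Hence $\sum_k(\norm{C_u(k)}^2+\norm{\tilde C_u(k)}^2)$ is bounded in $u$. Finally, the rank bound in \eqref{eq:Q} gives $2n_j\norm{Q^{(j)}}_2^2\geq(\tr Q^{(j)})^2/p$, and $\tr Q^{(j)}=\tr(A\,\E\bS_j)\to\tr A\bG$.
\end{proof}

\section{Behavior of the estimators}

\subsection{Proof of Theorem~\ref{thm:rate}}

It is enough to argue along subsequences. We may thus assume that $j_1-j_0\to\Delta\in\{1,\dots,\infty\}$ and that $(\bd,\bTheta)$ converges. In limiting expressions, $\bG$ denotes its limit.

For $0\leq u\leq j_1-j_0$, put $w_{N,u}=n_{j_0+u}/n$ and $x_{N,u}=j_0+u-\bar\jmath$. Then $n\asymp N2^{-j_0}$, $w_{N,u}\leq C2^{-u}$ and $\sum_uw_{N,u}x_{N,u}=0$. Moreover, $w_{N,u}\to w_u$ and $x_{N,u}\to x_u$, where
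\[
w_u=\frac{2^{-u}}{2-2^{-\Delta}},\qquad x_u=u-\sum_{v=0}^\Delta v\,w_v .
\]
Let $\kappa=\sum_{u=0}^\Delta w_ux_u^2>0$. Proposition~\ref{prop:cov} and Condition (C) give
\begin{equation}\label{eq:sum}
\E\sum_uw_{N,u}\,2^{u/4}\norm{\bS_{j_0+u}-\bG}\leq C\sum_u2^{u/4}\bigl(2^{-u}2^{-j_0\beta}+2^{-u/2}n^{-1/2}\bigr)\leq Cr_N .
\end{equation}
In particular, the matrices
\[
Y_{N,0}=\sum_uw_{N,u}(\bS_{j_0+u}-\bG),\qquad Y_{N,1}=\sum_uw_{N,u}\,x_{N,u}(\bS_{j_0+u}-\bG)
\]
are $\OP(r_N)$. Set $t=(\bd-\bd')\log2$, and let $T$ be the diagonal matrix with entries $t_\ell$. Then
\begin{equation}\label{eq:Psi}
\hat\bG(\bd')=\rme^{\bar\jmath T}\,\Psi_N(t)\,\rme^{\bar\jmath T},\qquad\Psi_N(t)=\sum_uw_{N,u}\,\rme^{x_{N,u}T}\,\bS_{j_0+u}\,\rme^{x_{N,u}T},
\end{equation}
and $\mathcal L(\bd')$ differs from $\mathcal F_N(t)=\log\det\Psi_N(t)$ by a constant. Let $\hat t=(\bd-\hat\bd)\log2$.

\paragraph{Consistency.} We have $\mathcal F_N(0)\to\log\det\bG$ in probability. Removing terms from $\Psi_N$ can only decrease $\mathcal F_N$. Keep first the terms $u=0$ and $u=u_0:=\min\{\Delta,2\}$, for which $x_0<0<x_{u_0}$. The two matrices $\bS_{j_0+u}$ tend to $\bG$. So, with probability tending to one,
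\[
\mathcal F_N(t)\geq\sum_\ell\log\bigl(\rme^{2x_{N,0}t_\ell}+\rme^{2x_{N,u_0}t_\ell}\bigr)-C\geq c\abs t-C\qquad\text{for all }t .
\]
On this event a minimizer exists, and $\hat t=\OP(1)$.

For finite $k\leq\Delta$, let $\mathcal F^{(k)}(t)=\log\det\sum_{u\leq k}w_u\rme^{x_uT}\bG\rme^{x_uT}$. These continuous functions increase with $k$. For $t\neq0$, their supremum exceeds $\log\det\bG$. Indeed, it is infinite if the series diverges. Otherwise we use the strict concavity of $\log\det$: the matrices $\rme^{x_uT}\bG\rme^{x_uT}$ are not all equal, and the weighted mean of their log-determinants is $\log\det\bG$.

Let $\mathcal C$ be a compact set not containing $0$. By compactness, $\min_{\mathcal C}\mathcal F^{(k)}>\log\det\bG$ for some $k$. The function obtained from $\mathcal F_N$ by keeping the terms $u\leq k$ converges to $\mathcal F^{(k)}$ uniformly on $\mathcal C$, in probability. Hence $\P(\hat t\in\mathcal C)\to0$, and $\hat t\to0$ in probability.

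\paragraph{Expansion of $\hat\bd$.} By \eqref{eq:sum}, on a small fixed ball around $0$, $\Psi_N$ and its first two derivatives converge uniformly in probability to those of $\Psi(t)=\sum_uw_u\rme^{x_uT}\bG\rme^{x_uT}$. A Taylor expansion gives
\[
\log\det\Psi(t)=\log\det\bG+\kappa\bigl(\tr T^2+\tr(\bG^{-1}T\bG T)\bigr)+o(\abs t^2).
\]
The Hessian at $0$ is thus $2\kappa J$, where $J=\mathrm{Id}+\Re(\bG^{-1}\circ\bG^T)$ and $\circ$ is the Hadamard product. Since $\tr(\bG^{-1}T\bG T)\geq0$, the matrix $J$ is positive definite. Next, $\nabla\mathcal F_N(0)=2\Re\diag(\Psi_N(0)^{-1}Y_{N,1})$, where $\diag$ is the vector of diagonal entries. From $\nabla\mathcal F_N(\hat t)=0$ and consistency, we obtain
\begin{equation}\label{eq:dexp}
\hat\bd-\bd=\frac1{\kappa\log2}\,J^{-1}\Re\diag(\bG^{-1}Y_{N,1})+o_\P(r_N)=\OP(r_N).
\end{equation}

\paragraph{Expansion of $\hat\bTheta$.} The differential of $\Psi_N$ at $0$ is $t\mapsto TY_{N,1}+Y_{N,1}T$. Therefore
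\begin{equation}\label{eq:Psiexp}
\Psi_N(\hat t)=\bG+Y_{N,0}+\OP(r_N^2).
\end{equation}
Put $\tilde\Theta_{\ell,m}=\mathcal K^{-1}_{\hat d_\ell+\hat d_m}(\Psi_N(\hat t)_{\ell,m})$. The functions $K^R$ and $K^I$ are smooth and do not vanish for $\delta/2\in\mathcal D$, so $\tilde\bTheta-\bTheta=\OP(r_N)$. As $\mathcal K_\delta$ commutes with multiplication by real numbers, \eqref{eq:Psi} yields
\begin{equation}\label{eq:scale}
\hat\Theta_{\ell,m}=\rme^{\bar\jmath(\hat t_\ell+\hat t_m)}\,\tilde\Theta_{\ell,m},\qquad\hat R_{\ell,m}=\tilde\Theta_{\ell,m}\big/(\tilde\Theta_{\ell,\ell}\tilde\Theta_{m,m})^{1/2}.
\end{equation}
The exponential factor, which is responsible for the logarithmic loss, cancels in $\hat R_{\ell,m}$. Since $\bar\jmath=j_0+O(1)$, the theorem follows.

\subsection{Proof of Theorem~\ref{thm:clt}}

\paragraph{Expressions of the limits.} With $(U_u)$ as in Proposition~\ref{prop:scal}, let
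\begin{equation}\label{eq:D}
Y_0=\sum_{u=0}^\Delta\sqrt{w_u}\,U_u,\qquad Y_1=\sum_{u=0}^\Delta\sqrt{w_u}\,x_uU_u,\qquad\mathbf D=\frac1{\kappa\log2}\,J^{-1}\Re\diag(\bG^{-1}Y_1).
\end{equation}
With $\delta=d_\ell+d_m$ and $\mathcal K'_\delta=\partial_\delta\mathcal K_\delta$, put
\begin{equation}\label{eq:R}
\begin{aligned}
\Xi_{\ell,m}&=\mathcal K_\delta^{-1}\bigl((Y_0)_{\ell,m}-(D_\ell+D_m)\,\mathcal K'_\delta(\Theta_{\ell,m})\bigr),\\
\mathcal R_{\ell,m}&=\frac{\Xi_{\ell,m}}{\sqrt{\Theta_{\ell,\ell}\Theta_{m,m}}}-\frac{R_{\ell,m}}2\Bigl(\frac{\Xi_{\ell,\ell}}{\Theta_{\ell,\ell}}+\frac{\Xi_{m,m}}{\Theta_{m,m}}\Bigr).
\end{aligned}
\end{equation}
These variables are linear in $(U_u)$, so their covariances are determined by \eqref{eq:U}.

\paragraph{Convergence.} Under the assumptions, $\sqrt n\,r_N=O(1)$, and the means of $\sqrt n\,Y_{N,0}$ and $\sqrt n\,Y_{N,1}$ are $O(\sqrt n\,2^{-j_0\beta})=o(1)$. By Condition (C), the centered terms with $u>k$ have total $L^1$ norm at most $C\sum_{u>k}(1+u)2^{-u/2}$, uniformly in $N$. Proposition~\ref{prop:scal} then shows that $\sqrt n\,(Y_{N,0},Y_{N,1})$ converges in distribution to $(Y_0,Y_1)$. By \eqref{eq:dexp}, \eqref{eq:Psiexp} and the delta method, $\sqrt n\,(\hat\bd-\bd,\tilde\bTheta-\bTheta)$ converges to $(\mathbf D,\Xi)$. All the stated limits now follow from \eqref{eq:Psi} and \eqref{eq:scale}.

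\paragraph{Non-degeneracy.} Write $D_\ell=\tr(AY_1)$ with $A$ Hermitian. The rows of $J$ sum to $2$, so $\tr(A\bG)=1/(2\kappa\log2)\neq0$. By Proposition~\ref{prop:scal}, the stationary sequence $(\tr AU_u)_u$ has a continuous spectral density $g$ that is not identically zero. We have
\[
\var D_\ell=\int_{-\pi}^\pi\Bigl|\sum_u\sqrt{w_u}\,x_u\,\rme^{\rmi u\lambda}\Bigr|^2g(\lambda)\rmd\lambda .
\]
The sum is a non-zero analytic function of $\lambda$, so the integral is positive.

\subsection{Proof of Theorem~\ref{thm:weak}}

Here $r_N\asymp2^{-j_0\beta}\asymp N^{-\gamma}$. By \eqref{eq:scale}, $\hat R^{(j)}$ is the image of $(\bS_j)_{\ell,m}$ under the real-linear map
\[
z\longmapsto\rme^{(j-\bar\jmath)(\hat t_\ell+\hat t_m)}\,\mathcal K_{\hat\delta}^{-1}(z)\big/(\tilde\Theta_{\ell,\ell}\tilde\Theta_{m,m})^{1/2}.
\]
For $0\leq j\leq j_0$ we have $(1+\abs{j-\bar\jmath})\,2^{-j_0\beta}\leq C2^{-j\beta}$. So, uniformly in $j$, this map is within $\OP(1)\,2^{-j\beta}$ of the map $z\mapsto\mathcal K_{d_\ell+d_m}^{-1}(z)/(\Theta_{\ell,\ell}\Theta_{m,m})^{1/2}$, which sends $G_{\ell,m}$ to $R_{\ell,m}$. Also $\abs{G_{\ell,m}}+\abs{\Theta_{\ell,m}}\leq C\rho$. Let $\zeta_j=(N2^{-j})^{1/2}\abs{(\bS_j-\E\bS_j)_{\ell,m}}$, so that $\E\zeta_j\leq C$. By Proposition~\ref{prop:cov}, there is a variable $A_N=\OP(1)$ such that
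\begin{equation}\label{eq:Rj}
\abs{\hat R^{(j)}-R_{\ell,m}}\leq A_N\,2^{-j\beta}\,(\rho+\zeta_j\tau_j)\qquad\text{for all }0\leq j\leq j_0 .
\end{equation}

Let $j^*$ be the largest $j\leq j_0$ with $\tau_j\leq\rho$, and $j^*=0$ if there is none. As $\rho\leq1<\tau_{j_0+1}$, we have $\rho<\tau_{j^*+1}$ and $\tau_{j^*}\asymp\bar\rho:=\max\{\rho,N^{-1/2}\}$. We claim that $\hat\jmath-j^*=\OP(1)$.

Let $k\geq2$. For $j\geq j^*+k$ we have $\rho/\tau_j\leq2^{-(k-1)/2}$, and \eqref{eq:Rj} gives
\[
\max_{j^*+k\leq j\leq j_0}\frac{\abs{\hat R^{(j)}}}{\tau_j}\leq(1+A_N)\,2^{-(k-1)/2}+A_N\sum_{j=k}^{j_0}2^{-j\beta}\zeta_j .
\]
Hence $\limsup_N\P(\hat\jmath\geq j^*+k)\to0$ as $k\to\infty$. In the other direction, $\hat\jmath>j^*-2k$ holds trivially if $j^*<2k$. If $j^*\geq2k$, take $j=j^*-k\geq k$. Then $\tau_j\leq\rho/2$, and
\[
\abs{\hat R^{(j)}}\geq\rho\,\bigl\{1-A_N2^{-k\beta}(1+\zeta_j)\bigr\}.
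\]
For large $k$, this is at least $\tau_j$ with probability close to one, and then $\hat\jmath\geq j^*-k$. The claim is proved.

Applying \eqref{eq:Rj} to the finitely many $j$ within distance $2k$ of $j^*$, we get
\[
\check R_{\ell,m}-R_{\ell,m}=\OP(2^{-j^*\beta}\bar\rho)=\OP\bigl(\bar\rho\,(N\bar\rho^2)^{-\gamma}\bigr).
\]
This is the first bound. The second follows from $\abs{\check\phi_{\ell,m}-\phi_{\ell,m}}\leq\pi\min\{1,\abs{\check R_{\ell,m}-R_{\ell,m}}/\rho\}$. The third follows from the first and from Theorem~\ref{thm:rate} for the diagonal of $\hat\bTheta$.

\section{Lower bounds}

\subsection{A bound on the Kullback--Leibler divergence}

Let $\mathbf B(\lambda)$ be Hermitian and square integrable, with $\mathbf B(-\lambda)=\overline{\mathbf B(\lambda)}$. Suppose that $\bTheta^0/2+\mathbf B(\lambda)$ is non-negative for $\lambda>0$. Let $\P_{\mathbf B}$ be the Gaussian law under which $\bX(1)=\dots=\bX(M)=0$ and the generalized spectral density is $\lambda^{-\bd^0}(\bTheta^0+\mathbf B(\lambda))\lambda^{-\bd^0}$ for $\lambda>0$.

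\begin{lemma}\label{lem:KL}
For $N$ observations, $\mathrm{KL}(\P_{\mathbf B}\,\|\,\P_0)\leq CN\int_0^\pi\norm{\mathbf B(\lambda)}^2\rmd\lambda$, where $C$ depends only on $p$, $M$, $A$ and $\bd^0$.
\end{lemma}

\begin{proof}
The sample is equivalent to $N-M$ consecutive values of $(1-\mathbb L)^M\bX$. Let $\Sigma_{\mathbf B}$ be their covariance matrix. Let $\Sigma_*$ be the same matrix when $\bTheta^0+\mathbf B$ is replaced by the identity, so that $\Sigma_0\geq\Sigma_*/A$. The eigenvalues $\mu$ of $\Sigma_0^{-1/2}(\Sigma_{\mathbf B}-\Sigma_0)\Sigma_0^{-1/2}$ are at least $-1/2$, and hence satisfy $\mu-\log(1+\mu)\leq\mu^2$. Therefore
\[
\mathrm{KL}(\P_{\mathbf B}\,\|\,\P_0)\leq\tfrac12A^2\,\bigl\|\Sigma_*^{-1/2}(\Sigma_{\mathbf B}-\Sigma_0)\Sigma_*^{-1/2}\bigr\|_2^2 .
\]
Let $\mathcal V\subset L^2([-\pi,\pi];\C^p)$ be the space of functions whose $\ell$-th component is $\abs{1-\rme^{-\rmi\lambda}}^M\abs\lambda^{-d^0_\ell}$ times a polynomial in $\rme^{-\rmi\lambda}$ of degree less than $N-M$. The matrix on the right represents the compression to $\mathcal V$ of the multiplication by $\mathbf B$. If $(v_k)$ is an orthonormal basis of $\mathcal V$, its squared norm is at most $\int\norm{\mathbf B}^2\sum_k\abs{v_k}^2$. It thus suffices to prove that $\abs{v(\lambda)}^2\leq CN\norm v_{L^2}^2$ for all $v\in\mathcal V$.

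This is a weighted Nikolskii inequality, and we give a short proof. The $\ell$-th weight is comparable to $\abs{1-\rme^{-\rmi\lambda}}^\nu$, with $\nu=M-d^0_\ell>0$. For a polynomial $g$ of degree at most $N$, the function $U(z)=\abs{1-z}^{2\nu}\abs{g(z)}^2$ is subharmonic on $\C$, and so is $\abs z^{2\nu+2N}U(1/z)$. The mean of $U$ on the circle of radius $r$ is therefore at most $\max\{1,r\}^{2\nu+2N}$ times its mean on the unit circle. The sub-mean value inequality on the disc of radius $1/N$ around $\rme^{-\rmi\lambda}$ gives $U(\rme^{-\rmi\lambda})\leq CN\int_{-\pi}^\pi U(\rme^{\rmi x})\rmd x$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the two-point method \citep[Chapter~2]{Tsy09}. If two laws have divergence at most $1/2$, their total variation distance is at most $1/2$. Under one of them, any estimator then errs by at least half the distance between the two parameter values, with probability at least $1/4$. We compare $\P_0\in\mathcal N$ with two alternatives. Below, $c>0$ is a small constant depending only on the fixed quantities. Note that $\abs{\Theta^0_{1,2}}\asymp\rho$.

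\paragraph{Perturbation of one cross-spectrum.} Let $\lambda_0=\min\{1,(N\rho^2)^{-1/(1+2\beta)}\}$, so that $\lambda_0^\beta=e_N(\rho)$. For $\lambda>0$, set
\[
B_{1,2}(\lambda)=\overline{B_{2,1}(\lambda)}=\Theta^0_{1,2}\Bigl(\exp\bigl\{c(\rmi-1)(\lambda_0^\beta-\lambda^\beta)_+\bigr\}-1\Bigr),
\]
and let the other entries vanish. Then $\norm{\mathbf B(\lambda)}\leq Cc\rho\lambda_0^\beta$, and $\mathbf B(\lambda)=0$ for $\lambda>\lambda_0$. For small $c$, Lemma~\ref{lem:KL} applies and bounds the divergence by $Cc^2N\rho^2\lambda_0^{1+2\beta}\leq Cc^2\leq1/2$. Under $\P_{\mathbf B}$,
\[
\Theta_{1,2}=\Theta^0_{1,2}\,\rme^{c(\rmi-1)e_N(\rho)},\qquad f^S_{1,2}(\lambda)=\exp\bigl\{-c(\rmi-1)\min(\lambda,\lambda_0)^\beta\bigr\},
\]
while $\bd$ and the diagonal of $\bTheta$ are unchanged. As $\abs{f^S_{1,2}(\lambda)-1}\leq3c\lambda^\beta$, this law belongs to $\mathcal N$ for small $c$. The phase moves by $c\,e_N(\rho)$. Both $\rho_{1,2}$ and $\Theta_{1,2}$ move by at least a constant times $\rho\,e_N(\rho)$.

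\paragraph{Perturbation of the memory.} Now let $\lambda_0=N^{-1/(1+2\beta)}$ and $t=c\lambda_0^\beta=cN^{-\gamma}$. Set $\mathbf B(\lambda)=\bigl((\lambda_0/\lambda)^{2t}-1\bigr)_+\bTheta^0$ for $\lambda>0$. By Lemma~\ref{lem:KL}, the divergence is at most
\[
CN\lambda_0\int_0^1(x^{-2t}-1)^2\rmd x=CN\lambda_0\,\frac{8t^2}{(1-2t)(1-4t)}\leq Cc^2\leq1/2 .
\]
Under $\P_{\mathbf B}$ we have $d_\ell=d^0_\ell+t$, $\bTheta=\lambda_0^{2t}\,\bTheta^0$ and $f^S_{\ell,m}(\lambda)=\max\{1,(\lambda/\lambda_0)^{2t}\}$. When $2t\leq\beta$, concavity gives
\[
0\leq f^S_{\ell,m}(\lambda)-1\leq(2t/\beta)(\lambda/\lambda_0)^\beta=(2c/\beta)\,\lambda^\beta .
\]
Moreover, $1-\lambda_0^{2t}\asymp N^{-\gamma}\log N\to0$. So this law belongs to $\mathcal N$ for small $c$ and large $N$. The parameters $d_1$, $\Theta_{1,1}$ and $\Theta_{1,2}$ move by amounts of order $N^{-\gamma}$, $N^{-\gamma}\log N$ and $\rho N^{-\gamma}\log N$.

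For $\Theta_{1,2}$, we use whichever alternative gives the larger separation. This completes the proof.

\end{document}
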